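# The method of forward projections without joint convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of random forward projections of Bauschke and Noll seeks a common point of finitely many closed convex sets in $\mathbb R^J$ by minimizing a Bregman distance $D_f$ in its second argument. Their convergence theorem requires $f$ to be twice continuously differentiable and $D_f$ to be jointly convex.

We assume only that $f$ is Legendre and that $D_f(x,\cdot)$ is coercive for $x\in\operatorname{int}\operatorname{dom}f$. We prove that the method is single-valued and converges to a solution, for every problem with a solution in $\operatorname{int}\operatorname{dom}f$, if and only if the balls $\{y: D_f(x,y)\le\alpha\}$ are convex. This covers the logarithmic barrier of the Euclidean ball, whose Bregman distance is not even separately convex. If $f$ is twice continuously differentiable and some ball is not convex, then the method has a nonconstant periodic orbit on a consistent problem. When $f$ is separable or has a strictly convex domain, we also characterize convergence for problems whose solutions in $\operatorname{dom}f$ may all be boundary points. The Fermi-Dirac entropy meets this second criterion; the negative entropy in dimension at least two does not.

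2020 Mathematics Subject Classification. Primary 90C25; Secondary 26B25, 52A41, 65K05.

Key words. Bregman ball, Bregman distance, convex feasibility problem, forward projection, Legendre function, periodic orbit, quasiconvexity.

## 1 Introduction

Let $C_1,\dots,C_N$ be closed convex subsets of $\mathbb R^J$. The associated *convex feasibility problem* reads:

> Find a point of $C:=C_1\cap\dots\cap C_N$.

Projection methods solve it by enforcing one constraint at a time. Bregman [9] observed that the squared Euclidean distance in such methods may be replaced by
$$D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle ,$$
where $f$ is a suitable convex function. Since $D_f$ is not symmetric, it induces two projections. Minimizing over the first argument gives the *backward* (or left) projection, whose random iteration was analyzed in [2]. Minimizing over the second gives the *forward* (or right) projection.

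Bauschke and Noll [7, Theorem 4.1] proved that random forward projections converge to a solution if $C$ meets $U:=\operatorname{int}\operatorname{dom}f$. They imposed five conditions on $f$, recalled in Section 2. The most restrictive is joint convexity of $D_f$ (see [3]), which supplies their key inequality. In [7, Remark 4.2(ii)], they raised the question of what happens when $C\cap U=\emptyset$.

The closest later work is that of Bauschke and Combettes [4], whose Bregman retractions allow forward and backward steps to be combined. Joint convexity and twice differentiability are retained there for the forward steps, and again in the theory of right proximity operators [5]. Another line of research treats forward projections onto sets $S$ for which $f'(S)$, rather than $S$, is convex; these are backward projections for $f^*$ in dual coordinates [8, 12, 13]. Uniqueness of forward projections onto convex sets is discussed in [6, Section 3], and alternating backward and forward projections onto nonconvex sets in [14]. To our knowledge, the class of functions for which the method of [7] works has not been determined.

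*Our purpose is to determine this class among all Legendre functions with coercive $D_f(x,\cdot)$.* For such functions we prove the following.

- The method is single-valued and converges to a solution for all problems with $C\cap U\neq\emptyset$ exactly when the balls $\{y\in U: D_f(x,y)\le\alpha\}$, $x\in U$, are convex. No second derivative is assumed, and backward steps may be mixed in (Theorem 4.2).
- If $f$ is $C^2$ on $U$ and some ball is not convex, then the method cycles on finitely many segments with a common endpoint in $U$. Every projection along the cycle is unique, so no tie-breaking rule can restore convergence (Theorem 4.3).
- If $f$ is separable or $U$ is strictly convex, a slightly stronger condition on the balls characterizes convergence for all problems in which each $C_i$ meets $U$ and $C$ meets $\operatorname{dom}f$ (Theorem 5.1). The assumptions of [7] do not suffice for such problems.

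Section 2 contains the assumptions and examples. Section 3 develops a reciprocity property of convex balls, which takes the place of joint convexity. The main result and its converse are in Section 4, and boundary solutions are treated in Section 5.

## 2 Assumptions and basic facts

### The standing assumptions

Let $f:\mathbb R^J\to\left]-\infty,+\infty\right]$ be convex, lower semicontinuous and proper. Write $U=\operatorname{int}\operatorname{dom}f$ and $D=D_f$, with $D(x,y)=+\infty$ for $y\notin U$. The conditions of [7] are:

**A1** $f$ is Legendre, that is, essentially smooth and essentially strictly convex [15, Section 26];

**A2** $f$ is $C^2$ on $U$;

**A3** $D$ is jointly convex;

**A4** $D(x,\cdot)$ is strictly convex on $U$ for each $x\in U$;

**A5** $D(x,\cdot)$ is coercive for each $x\in U$.

*Throughout this paper only* **A1** *and* **A5** *are assumed.* They guarantee that forward projections exist. The *ball* with center $x$ and radius $\alpha\ge0$ is
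$$B(x,\alpha):=\{y\in U: D(x,y)\le\alpha\}.$$
Our criterion is:

**Q** $B(x,\alpha)$ is convex for all $x\in U$ and $\alpha\ge0$.

In other words, each $D(x,\cdot)$ is quasiconvex. Either of **A3** and **A4** implies **Q**.

### The Bregman distance

**Fact 2.1.**

(i) [15, Theorems 25.5 and 26.5] The map $f'$ is a homeomorphism of $U$ onto $\operatorname{int}\operatorname{dom}f^*$, and $f^*$ is strictly convex on the latter set. On $U\times U$, the function $D$ is continuous and vanishes only on the diagonal. For $x\in\operatorname{dom}f$ and $y\in U$,
$$D(x,y)=f(x)+f^*(f'(y))-\langle f'(y),x\rangle. \tag{1}$$

(ii) [10, Lemma 3.1] For $x\in\operatorname{dom}f$ and $y,z\in U$,
$$D(x,z)-D(x,y)=D(y,z)-\langle f'(z)-f'(y),x-y\rangle. \tag{2}$$

(iii) [7, Facts 2.17 and 2.18] Let $x\in U$. Each $B(x,\alpha)$ is a compact subset of $U$. A sequence $(y_n)$ in $U$ tends to $x$ if and only if $D(x,y_n)\to0$.

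We shall use three consequences repeatedly. First, (1) gives
$$D(x+w,y)=D(x,y)+f(x+w)-f(x)-\langle f'(y),w\rangle \tag{3}$$
for $x,x+w\in\operatorname{dom}f$. Second, by (2), the difference $D(x,z)-D(x,y)$ is *affine in $x$*. Third, $D(c,\cdot)$ is *radially increasing* for every $c\in\operatorname{dom}f$: if $v\ne0$, $0\le s<t$, and both $y=c+sv$ and $z=c+tv$ lie in $U$, then
$$D(c,z)-D(c,y)=D(y,z)+s\langle f'(z)-f'(y),v\rangle>0 .$$

### Convex balls

A segment is called *proper* if its endpoints are distinct.

**Lemma 2.2.** Suppose **Q** holds.

(i) $D(c,\cdot)$ is quasiconvex on $U$ for every $c\in\operatorname{dom}f$.

(ii) If $c\in U$, then $D(c,\cdot)$ is not constant on any proper segment in $U$.

*Proof.* (i): Let $z\in[x,y]\subset U$. The inequality
$$\min\{D(c,z)-D(c,x),\,D(c,z)-D(c,y)\}\le0$$
holds for $c\in U$. Both differences are affine in $c$, so it extends to $\operatorname{dom}f$.

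(ii): Suppose $D(c,\cdot)$ is constant on $[x,y]$, where $x\neq y$, and let $z$ be the midpoint. Apply **Q** at the center $c+w$, with $w$ small. By (3),
$$\langle f'(z),w\rangle\ge\min\{\langle f'(x),w\rangle,\langle f'(y),w\rangle\}.$$
By homogeneity this holds for all $w$, and separation yields $f'(z)=(1-\lambda)f'(x)+\lambda f'(y)$ for some $\lambda\in[0,1]$. Since $f'$ is injective, $0<\lambda<1$. Now (1) and the strict convexity of $f^*$ give $D(c,z)<(1-\lambda)D(c,x)+\lambda D(c,y)$, a contradiction. $\square$

### Examples

**Example 2.3.** Put $q(y)=1-\|y\|^2$. The following functions, for which $U$ is the open unit ball, satisfy **A1**, **A5** and **Q** in every dimension. They satisfy neither **A3** nor **A4**.

(i) the **Hellinger function** $f=-\sqrt q$;

(ii) the **logarithmic barrier** $f=-\ln q$.

*Proof.* Both functions are Legendre, and **A5** holds because $U$ is bounded.

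(i): We have
$$D(c,y)=f(c)+\frac{1-\langle c,y\rangle}{\sqrt{q(y)}}. \tag{4}$$
Hence $B(c,\alpha)$ is given by $1-\langle c,y\rangle\le(\alpha-f(c))\sqrt{q(y)}$. The right side is concave in $y$, so the ball is convex.

(ii): Put $\beta=\alpha-f(c)$. Multiplying $D(c,y)\le\alpha$ by $q(y)$ turns it into
$$G(q(y))\le2\langle c,y\rangle,\qquad\text{where } G(t):=t\ln t-(2+\beta)t+2 .$$
The convex function $G$ is minimized at $t_*=e^{1+\beta}$, and $G(t_*)=2-t_*$. If $q(y)\ge t_*$, then
$$G(q(y))\ge G(t_*)\ge 2-q(y)=1+\|y\|^2>2\langle c,y\rangle .$$
So the solution set does not change if $G(t)$ is replaced by $G(\min\{t,t_*\})$. This function is convex and nonincreasing, and its composition with the concave function $q$ is convex. Thus **Q** holds.

Finally, let $\varphi$ be the restriction of either function to a diameter, identified with $\left]-1,1\right[$. If every $D(x,\cdot)$ were convex, then $t\mapsto\varphi''(t)(t-s)$ would be nondecreasing for each $s\in\left]-1,1\right[$. Letting $s\uparrow1$, we would find that $(1-t)\varphi''(t)$ is nonincreasing. In both cases it tends to $+\infty$ as $t\uparrow1$. $\square$

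**Remark 2.4.** By (4), forward projections for the Hellinger function are the metric projections in the Klein model of hyperbolic space. For solutions in $U$, this example is therefore also accessible through projection methods in CAT(0) spaces; see [1] for the case of two sets.

## 3 Forward projections

**Definition 3.1 (Forward projection).** [7] For $x\in U$ and a closed convex set $S$ meeting $U$, let
$$\overrightarrow P_S(x):=\operatorname*{argmin}_{y\in S\cap U}D(x,y).$$
We identify a singleton with its element.

**Lemma 3.2 (Existence and uniqueness).** The set $\overrightarrow P_S(x)$ is nonempty and compact. It is a singleton for all $S$ and $x$ if and only if **Q** holds.

*Proof.* The first assertion follows from Fact 2.1(iii). Under **Q**, the set $\overrightarrow P_S(x)$ is convex and $D(x,\cdot)$ is constant on it, so it is a singleton by Lemma 2.2(ii).

If **Q** fails, some segment has its endpoints in a ball $B(x,\alpha)$ without being contained in it. Let $\left]a,b\right[$ be a component of the part outside the ball. Then $\overrightarrow P_{[a,b]}(x)=\{a,b\}$. $\square$

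For $f$ of class $C^2$, the derivative of $D(p,\cdot)$ at $y$ in the direction $q-y$ is $-\langle f''(y)(p-y),q-y\rangle$. This expression is symmetric in $p$ and $q$. The next lemma obtains the consequence of this symmetry that we need from **Q** alone. Like the classical proof that mixed partial derivatives commute, it reads a mixed second difference in two ways.

**Lemma 3.3 (Reciprocity).** Suppose **Q** holds, and let $p,q,y\in U$ satisfy $D(p,q)<D(p,y)$. Then
$$D\big(q,\,y+t(p-y)\big)<D(q,y)\qquad\text{for all sufficiently small } t>0 .$$

*Proof.* Put $u=q-y$, $v=p-y$ and $y_t=y+tv$. Note that $v\neq0$. By continuity, there is $\delta>0$ such that, whenever $0\le\tau\le\delta$ and $\|w-u\|\le\delta$, the points $y_\tau$, $y_\tau+v$, $y_\tau+w$ lie in $U$ and
$$D(y_\tau+v,\,y_\tau+w)<D(y_\tau+v,\,y_\tau).$$
By **Q**, we have $D(y_\tau+v,y_\tau+sw)\le D(y_\tau+v,y_\tau)$ for $0\le s\le1$. In view of (2), this means
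$$\langle f'(y_\tau+sw)-f'(y_\tau),v\rangle\ge D(y_\tau,y_\tau+sw)\ge0 .$$
Integrate over $\tau\in[0,t]$, where $0<t\le\delta$, and rearrange:
$$f(y_t+sw)-f(y_t)\ge f(y+sw)-f(y).$$
Dividing by $s$ and letting $s\downarrow0$ gives $\langle f'(y_t)-f'(y),w\rangle\ge0$.

If also $t\|v\|\le\delta$, we may take $w=u-tv=q-y_t$. A second use of (2) then yields
$$D(q,y)-D(q,y_t)=D(y_t,y)+\langle f'(y_t)-f'(y),q-y_t\rangle>0. \qquad\square$$

**Corollary 3.4 (Characterization and key inequality).** Suppose **Q** holds. Let $S$ be closed and convex, $x\in U$ and $y\in S\cap U$. Then $y=\overrightarrow P_S(x)$ if and only if
$$D(c,y)\le D(c,z)\qquad\text{for all } c\in S\cap U,\ z\in[y,x]. \tag{5}$$
In this case,
$$D(c,y)\le D(c,z)\le D(c,x)\qquad\text{for all } c\in S\cap\operatorname{dom}f,\ z\in[y,x]. \tag{6}$$

*Proof.* Let $y=\overrightarrow P_S(x)$ and $z\in[y,x]$. For $s\in S\cap U$, the affine function $D(\cdot,s)-D(\cdot,y)$ is nonnegative at $x$ and at $y$, hence at $z$. Thus $y=\overrightarrow P_S(z)$. If $D(c,z)<D(c,y)$ for some $c\in S\cap U$, then Lemma 3.3 provides $s\in[y,c]\subset S$ with $D(z,s)<D(z,y)$. This is impossible, so (5) holds.

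Conversely, suppose $D(x,c)<D(x,y)$ for some $c\in S\cap U$. Lemma 3.3 provides $z\in[y,x]$ with $D(c,z)<D(c,y)$, so (5) fails.

To obtain (6), let $c\in S\cap\operatorname{dom}f$. Since $\left[y,c\right[\subset S\cap U$ and $D(\cdot,z)-D(\cdot,y)$ is affine, (5) extends to $c$. In particular $D(c,y)\le D(c,x)$, and the second inequality in (6) follows from Lemma 2.2(i). $\square$

## 4 Main result

Let $C_1,\dots,C_N$ be closed convex sets, each meeting $U$, with intersection $C$. A *random map* is a map $r:\mathbb N\to\{1,\dots,N\}$ that takes every value infinitely often. The *method of random forward projections* is the recursion
$$\boxed{\,y_0\in U,\qquad y_{n+1}\in\overrightarrow P_{C_{r(n+1)}}(y_n)\quad(n\ge0).\,} \tag{7}$$

### Convergence

We first isolate a version of the standard argument for random products; compare [11], [2, Theorem 8.1] and [7, Theorem 4.1].

**Lemma 4.1.** Let $r$ be a random map, and let $(y_n)$ be a sequence in $U$ with $y_n\in C_{r(n)}$ for $n\ge1$. Suppose it has a cluster point $\bar y\in\operatorname{dom}f$ such that:

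(a) $D(\bar y,y_{n+1})\le D(\bar y,y_n)$ whenever $\bar y\in C_{r(n+1)}$;

(b) for every subsequence, $y_{k_n}\to\bar y$ if and only if $D(\bar y,y_{k_n})\to0$;

(c) for every subsequence, $y_{k_n}\to\bar y$ implies $y_{k_n+1}\to\bar y$.

Then $y_n\to\bar y$ and $\bar y\in C$.

*Proof.* Let $\varepsilon>0$ be smaller than the distance from $\bar y$ to each $C_i$ that does not contain it. By (b) and (c), there are $\delta>0$ and $m$ such that
$$n\ge m\ \text{ and }\ D(\bar y,y_n)<\delta\quad\Longrightarrow\quad\|y_{n+1}-\bar y\|<\varepsilon .$$
For such an $n$ we have $\bar y\in C_{r(n+1)}$, so (a) gives $D(\bar y,y_{n+1})\le D(\bar y,y_n)<\delta$. At least one such $n$ exists, because $\liminf_n D(\bar y,y_n)=0$. By induction, $D(\bar y,y_n)$ is eventually nonincreasing, and $\bar y\in C_{r(n)}$ for all large $n$. The first property and (b) give $y_n\to\bar y$. The second gives $\bar y\in C$. $\square$

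**Theorem 4.2.** Let $f$ satisfy **A1** and **A5**. The following are equivalent.

(i) **Q** holds.

(ii) For all closed convex $C_1,\dots,C_N$ with $C\cap U\neq\emptyset$, every random map and every $y_0\in U$, the recursion (7) determines a unique sequence, and this sequence converges to a point of $C\cap U$.

If they hold, convergence to a point of $C\cap U$ persists when any of the steps in (7) are replaced by backward projections onto the same sets.

*Proof.* (ii)$\Rightarrow$(i): Take $N=1$ and use Lemma 3.2.

(i)$\Rightarrow$(ii): The sequence is unique by Lemma 3.2. Fix $c\in C\cap U$. By (6),
$$D(c,y_{n+1})\le D\big(c,(1-t)y_n+ty_{n+1}\big)\le D(c,y_n)\qquad(0\le t\le1). \tag{8}$$
Hence $D(c,y_n)$ decreases to a limit $\ell$, and $(y_n)$ stays in the compact set $B(c,D(c,y_0))\subset U$. Let $\bar y$ be a cluster point. Conditions (a) and (b) of Lemma 4.1 follow from (6) and Fact 2.1(iii).

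For (c), it suffices by compactness to show that $y_{k_n}\to\bar y$ and $y_{k_n+1}\to\bar z$ imply $\bar z=\bar y$. Passing to the limit in (8) shows that $D(c,\cdot)=\ell$ on $[\bar y,\bar z]$. So $\bar z=\bar y$ by Lemma 2.2(ii), and Lemma 4.1 applies.

Now allow backward steps. By [2, Theorem 3.12 and Proposition 3.16], such a step produces a unique point $y_{n+1}\in C_{r(n+1)}\cap U$, and
$$D(s,y_n)\ge D(s,y_{n+1})+D(y_{n+1},y_n)\qquad\text{for } s\in C_{r(n+1)}\cap U .$$
Only (c) needs another look. After passing to a subsequence, the steps from $y_{k_n}$ to $y_{k_n+1}$ are all of one kind. Forward steps were treated above. For backward steps, the last inequality with $s=c$ gives $D(\bar z,\bar y)=0$, so again $\bar z=\bar y$. $\square$

Thus, in [7, Theorem 4.1], one may delete **A2** and **A3** and weaken **A4** to **Q**. Example 2.3 shows that the resulting class of functions is strictly larger.

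### Periodic orbits

So far, the necessity of **Q** rests on uniqueness of the projections. Under **A2**, convergence itself fails without **Q**.

**Theorem 4.3.** Let $f$ satisfy **A1**, **A2** and **A5**, but not **Q**. Then there are $c\in U$ and points $y_0,y_1,\dots,y_N=y_0$ in $U$, not all equal, such that
$$\overrightarrow P_{[c,y_k]}(y_{k-1})=\{y_k\}\qquad(k=1,\dots,N).$$
Consequently, cyclic forward projections onto the sets $C_k=[c,y_k]$, started at $y_0$, do not converge.

*Proof.* By radial monotonicity, three points witnessing the failure of **Q** (a center and the endpoints of a segment) are not collinear. Restrict $f$ to their plane. Strict convexity, **A2** and compactness of the balls are inherited, and these are the only properties of $f$ used below. So we may assume $J=2$.

Let $A$ be the open set of points of $U$ at which $f''$ is positive definite. For $z\in A$ and linearly independent vectors $e,u$, put
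$$\rho(z;e,u):=\min_{\tau\in\mathbb R}\langle f''(z)(u-\tau e),u-\tau e\rangle>0 .$$
We shall find one projection that moves away from a center $c$, and then return by many short projections that hardly change $D(c,\cdot)$.

`Claim 1`: There are $c\in U$, independent vectors $e,u$, and $0<s_1<s_2$ such that $c+[s_1,s_2]e\subset A$ and
$$s_1\,\rho(c+s_1e;e,u)>s_2\,\rho(c+s_2e;e,u). \tag{9}$$

*Case 1: $A\neq U$.* The set $A$ is nonempty. Indeed, take a closed disc in $U$ with center $z$. For small $\eta>0$, the function $D(\cdot,z)-\eta\|\cdot-z\|^2$ is positive on the boundary circle and zero at $z$. It therefore has an interior minimizer, where $f''\succeq2\eta I$.

Slide a small disc along a segment from a point of $A$ to a point of $U\setminus A$, and stop when it first touches $U\setminus A$. This gives an open disc in $A$ with a boundary point $z_*\in U\setminus A$. Choose $u\neq0$ with $f''(z_*)u=0$, and choose $c$ in the disc so that $e:=z_*-c$ is not parallel to $u$. Then $c+se\in A$ for $0\le s<1$, and
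$$0<\rho(c+se;e,u)\le\langle f''(c+se)u,u\rangle\to0\qquad\text{as } s\uparrow1 .$$
So (9) holds with $s_1=1/2$ and $s_2$ close to $1$.

*Case 2: $A=U$.* We suppose that (9) never holds and derive **Q**. Fix $c\in U$. After a translation and the addition of a constant, $c=0$ and $f(0)=0$. Put
$$h(z):=D(0,z)=\langle f'(z),z\rangle-f(z),\qquad\text{so that}\quad h'(z)=f''(z)z. \tag{10}$$
For $x\neq0$ and $\alpha>0$, radial monotonicity and compactness of the balls give a unique $t=t(x,\alpha)>0$ with $h(tx)=\alpha$. It increases with $\alpha$, and it is $C^1$ by the implicit function theorem. Define
$$\sigma(x,\alpha):=\frac{f(tx)+\alpha}{t},\qquad t=t(x,\alpha).$$
(This is the support function of a level set of $f^*$; see [15, Theorem 13.5].) The partial derivative of the quotient with respect to $t$ is $(h(tx)-\alpha)/t^2=0$. Hence
$$\partial_\alpha\sigma=1/t,\qquad \partial_x\sigma=f'(tx).$$

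Let $u$ be independent of $x$, put $z=tx$, and let a dot denote differentiation with respect to $x$ in the direction $u$. Then $\dot z=tu+\dot t x$, and $h(z)=\alpha$ gives $\langle f''(z)x,\dot z\rangle=0$. So $\dot z/t$ is the minimizing vector $u-\tau x$ in the definition of $\rho(z;x,u)$. It follows that
$$\ddot\sigma=\langle f''(z)\dot z,u\rangle=t\,\rho(tx;x,u).$$
Since (9) never holds, this is nondecreasing in $\alpha$. Thus, for $\alpha'>\alpha$, the function $\sigma(\cdot,\alpha')-\sigma(\cdot,\alpha)$ is convex on every line that misses the origin. Dividing by $\alpha'-\alpha$ and letting $\alpha'\downarrow\alpha$, we see that $1/t(\cdot,\alpha)$ is convex on every such line.

Now $B(0,\alpha)=\{0\}\cup\{x\neq0:1/t(x,\alpha)\le1\}$. So this ball meets every line that misses the origin in a convex set. For lines through the origin, the same is true by radial monotonicity. Hence **Q** holds, a contradiction. `Claim 1` is proved.

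Fix data as in `Claim 1`, normalize so that $c=0$ and $f(0)=0$, and define $h$ by (10). Put $e_a=e+au$ and $L_a=\mathbb R_+e_a$. Choose $0<t_1<s_1$ and $t_2>s_2$ with $[t_1,t_2]e\subset A$, and then choose $\alpha_1,\alpha_2$ with
$$h(t_1e)<\alpha_1<h(s_1e),\qquad h(s_2e)<\alpha_2<h(t_2e).$$
For small $\varepsilon_0>0$, the compact set
$$K:=\{te_a: t_1\le t\le t_2,\ 0\le a\le\varepsilon_0\}$$
lies in $A$, and $h(t_1e_a)<\alpha_1$ and $h(t_2e_a)>\alpha_2$ for $0\le a\le\varepsilon_0$. Therefore
$$z\in L_a\cap U,\quad 0\le a\le\varepsilon_0,\quad \alpha_1\le h(z)\le\alpha_2\quad\Longrightarrow\quad z\in K. \tag{11}$$

There are $\delta,m,M>0$ such that $m\|x-y\|^2\le D(x,y)\le M\|x-y\|^2$ for $x\in K$ and $\|x-y\|\le\delta$. For $\|x-y\|>\delta$, radial monotonicity gives $D(x,y)\ge m\delta^2$. Let $S$ be closed and convex, and compare a forward projection with the Euclidean nearest point of $S$. We obtain
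$$\|x-y\|\le\sqrt{M/m}\,\operatorname{dist}(x,S)\qquad\text{for } x\in K,\ y\in\overrightarrow P_S(x), \tag{12}$$
provided that $\operatorname{dist}(x,S)<\delta\sqrt{m/M}$.

`Claim 2`: There are $\varepsilon\in\left]0,\varepsilon_0\right]$ and $x\in L_\varepsilon\cap K$ such that every $y\in\overrightarrow P_{L_0}(x)$ satisfies $h(y)>h(x)$ and $\alpha_1<h(y)<\alpha_2$.

For $s\in[s_1,s_2]$, let $d_\varepsilon(s)=\min_{y\in L_0\cap U}D(se_\varepsilon,y)$. By (12), for small $\varepsilon$ all minimizers have the form $y=se+\varepsilon s\tau e$, with $\tau$ bounded uniformly in $s$ and $\varepsilon$. In particular, for small $\varepsilon$ they satisfy $\alpha_1<h(y)<\alpha_2$, and $d_\varepsilon$ is continuous. Taylor's formula gives, uniformly for bounded $\tau$,
$$D(se_\varepsilon,\,se+\varepsilon s\tau e)=\tfrac12\varepsilon^2s^2\langle f''(se)(u-\tau e),u-\tau e\rangle+o(\varepsilon^2).$$
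Hence $d_\varepsilon(s)/s=\tfrac12\varepsilon^2s\,\rho(se;e,u)+o(\varepsilon^2)$. By (9), we can fix a small $\varepsilon$, and then a small $\theta>0$, such that
$$g(s):=d_\varepsilon(s)/s+\theta s$$
satisfies $g(s_1)>g(s_2)$.

Let $\bar s$ minimize $g$ on $[s_1,s_2]$; then $\bar s>s_1$. Put $x=\bar se_\varepsilon$ and take any $y\in\overrightarrow P_{L_0}(x)$. The function
$$s\mapsto\frac{D(se_\varepsilon,y)}{s}+\theta s=\frac{f(se_\varepsilon)+h(y)}{s}-\langle f'(y),e_\varepsilon\rangle+\theta s$$
majorizes $g$ and agrees with it at $\bar s$. So its derivative at $\bar s$ is nonpositive. That derivative is $(h(x)-h(y))/\bar s^2+\theta$, which proves `Claim 2`.

Let $z_0$ be the point of $\overrightarrow P_{L_0}(x)$ closest to the origin. Given $n\ge1$, define $z_k$, for $k=1,\dots,n$, as the point of $\overrightarrow P_{L_{k\varepsilon/n}}(z_{k-1})$ closest to the origin.

`Claim 3`: If $n$ is large, then $h(z_n)>h(x)$.

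Suppose $z_{k-1}\in K$. Its distance to $L_{k\varepsilon/n}$ is at most $t_2\varepsilon\|u\|/n$. So (12) gives $\|z_k-z_{k-1}\|=O(1/n)$, uniformly in $k$. For large $n$ we thus have $z_k\neq0$, and optimality along the ray reads
$$0=\langle f''(z_k)(z_k-z_{k-1}),z_k\rangle=\langle h'(z_k),z_k-z_{k-1}\rangle .$$
Since $h'$ is uniformly continuous near $K$, it follows that
$$|h(z_k)-h(z_{k-1})|\le\omega_n/n,$$
where $\omega_n\to0$ does not depend on $k$. Choose $n$ so large that also
$$\omega_n<\min\{h(z_0)-\alpha_1,\ \alpha_2-h(z_0),\ h(z_0)-h(x)\}.$$
By (11) and induction, every $z_k$ lies in $K$ and $|h(z_k)-h(z_0)|\le k\omega_n/n$. This proves `Claim 3`.

`Conclusion`: Both $x$ and $z_n$ lie on $L_\varepsilon$, so `Claim 3` gives $x\in\left]0,z_n\right[$. Radial monotonicity about $z_n$ yields $\overrightarrow P_{[0,x]}(z_n)=\{x\}$. Each $z_k$ was chosen as the minimizer on its ray closest to the origin, so it is the only minimizer on $[0,z_k]$. Therefore $x,z_0,z_1,\dots,z_n,x$ is the required orbit. It is not constant, because $h(z_0)>h(x)$. $\square$

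For a familiar function, two sets are enough.

**Example 4.4 (Burg entropy).** The function $f(x)=-\ln x_1-\ln x_2$ satisfies **A1**, **A2** and **A5**. Put $c=(1,1)$, $x=(3,2)$ and $y=(2,3)$. For $0\le t\le1$,
$$\frac{d}{dt}D\big(x,c+t(y-c)\big)=\frac{t-2}{(1+t)^2}+\frac{2(2t-1)}{(1+2t)^2}\le-\frac14+\frac29<0 .$$
Hence $\overrightarrow P_{[c,y]}(x)=y$, and by symmetry $\overrightarrow P_{[c,x]}(y)=x$. The method alternates between $x$ and $y$, although both segments contain $c\in U$.

## 5 Solutions on the boundary

The key inequality (6) holds for solutions $c\in\operatorname{dom}f\setminus U$ as well. What can fail at such a point is Lemma 2.2(ii). For two classes of functions, this is the only obstruction.

**Theorem 5.1.** Let $f$ satisfy **A1** and **A5**, and consider the following statements.

(i) **Q** holds, and there is no $c\in\operatorname{dom}f$ for which $D(c,\cdot)$ is constant on a proper segment in $U$.

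(ii) For all closed convex $C_1,\dots,C_N$, each meeting $U$, with $C\cap\operatorname{dom}f\neq\emptyset$, every random map and every $y_0\in U$, the recursion (7) determines a unique sequence, and this sequence converges to a point of $C\cap\operatorname{dom}f$.

Then (ii) implies (i). More precisely, if **Q** holds but (i) fails, some problem as in (ii) with two sets has an orbit of period two. Conversely, (i) implies (ii) if $f$ is separable, or if the boundary of $U$ contains no proper segment.

*Proof.* By Theorem 4.2, (ii) implies **Q**. Suppose **Q** holds and $D(c,\cdot)$ is constant on a proper segment $[x,y]\subset U$, where $c\in\operatorname{dom}f$. For $z\in[x,y]$, the affine function $D(\cdot,z)-D(\cdot,y)$ vanishes at $c$ and is nonnegative at $y$. It is therefore nonnegative on $[c,y]$, and Corollary 3.4 gives $\overrightarrow P_{[c,y]}(x)=y$. Likewise $\overrightarrow P_{[c,x]}(y)=x$. This is the orbit of period two.

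Now assume (i), and fix $c\in C\cap\operatorname{dom}f$. By Theorem 4.2, we may suppose $c\notin U$. The sequence is unique by Lemma 3.2. By (6), inequality (8) holds, so $D(c,y_n)$ decreases to a limit $\ell$. Also by (6), condition (a) of Lemma 4.1 holds at every point of $\operatorname{dom}f$.

*Case 1: $f(x)=\sum_j\varphi_j(x_j)$.* Write $U=\prod_jI_j$ and $D_j=D_{\varphi_j}$. If $c_j\in I_j$, then the $j$th coordinates of the iterates stay in a compact subset of $I_j$, by Fact 2.1(iii).

Suppose instead that $c_j$ is an endpoint of $I_j$, say the left one, and fix $a\in I_j$. For $t\ge a$, convexity in the first argument gives $D_j(a,t)\le D_j(c_j,t)$. So the $j$th coordinates stay in a compact subset of $I_j\cup\{c_j\}$. For $c_j<t\le a$,
$$0\le D_j(c_j,t)\le\varphi_j(c_j)-\varphi_j(t)+\varphi_j'(a)(t-c_j).$$
A closed convex function of one variable is continuous on its domain, so the right side tends to $0$ as $t\downarrow c_j$. Together with radial monotonicity, this shows that $D_j(c_j,t)\to0$ if and only if $t\to c_j$.

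Thus $(y_n)$ stays in a compact subset of $V:=\prod_j(I_j\cup\{c_j\})\subset\operatorname{dom}f$, and $D(c,\cdot)$ extends from $U$ to a continuous separable function $h$ on $V$. Let $\bar y\in V$ be a cluster point. Condition (b) of Lemma 4.1 holds coordinate by coordinate.

To verify (c), suppose $y_{k_n}\to\bar y$ and $y_{k_n+1}\to\bar z\neq\bar y$. By (8), $h=\ell$ on $[\bar y,\bar z]$. For each $j$ with $\bar y_j=\bar z_j$, replace this common coordinate by a point of $I_j$. By separability, $h$ is constant on the new segment as well. Its relative interior lies in $U$, which contradicts (i). So (c) holds, and Lemma 4.1 gives the result.

*Case 2: the boundary of $U$ contains no proper segment.* We first show that every subsequence with $\|y_{k_n}-c\|\ge2\varepsilon>0$ has a cluster point in $U$. Put
$$m_n=c+\varepsilon\,\frac{y_{k_n}-c}{\|y_{k_n}-c\|}.$$
After passing to a subsequence, $m_n\to m$. The point $m$ is the midpoint of two distinct points of $\operatorname{cl}U$, namely $c$ and $2m-c$, so $m\in U$. Convexity in the first argument gives $D(m_n,y_{k_n})\le D(c,y_{k_n})\le D(c,y_0)$. By (3) and the nonnegativity of $D$,
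$$\langle f'(y_{k_n}),w\rangle\le D(c,y_0)+f(m_n+w)-f(m_n)$$
for all large $n$ and all $w$ in a fixed small ball about $0$. As $f$ is bounded near $m$, the gradients $f'(y_{k_n})$ are bounded. Now (3) with $w=m-m_n$ shows that $D(m,y_{k_n})$ is bounded, and Fact 2.1(iii) provides a cluster point in $U$.

If $y_n\to c$, there is nothing more to prove. Otherwise $(y_n)$ has a cluster point $\bar y\in U$, at which (b) holds by Fact 2.1(iii). Let $y_{k_n}\to\bar y$. By the previous paragraph, every subsequence of $(y_{k_n+1})$ has a cluster point $\bar z\in U\cup\{c\}$. If $\bar z\neq\bar y$, then (8) gives $D(c,\cdot)=\ell$ on $\left[\bar y,\bar z\right[\subset U$, contrary to (i). Hence (c) holds, and Lemma 4.1 completes the proof. $\square$

**Example 5.2.**

(i) For the **entropy** $f(x)=\sum_j(x_j\ln x_j-x_j)$, we have $D(0,y)=\sum_jy_j$. So statement (ii) of Theorem 5.1 fails for $J\ge2$, although **A1**–**A5** hold. In the plane, forward projections onto the segments $[0,(1,2)]$ and $[0,(2,1)]$ exchange $(2,1)$ and $(1,2)$ forever.

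(ii) The **Fermi-Dirac entropy** $f(x)=\sum_j\big(x_j\ln x_j+(1-x_j)\ln(1-x_j)\big)$ is separable. For every $c\in[0,1]^J$, the Hessian of $D(c,\cdot)$ is diagonal with positive entries $c_j/y_j^2+(1-c_j)/(1-y_j)^2$. Hence the method converges to a solution whenever each $C_i$ meets the open cube and $C$ meets the closed cube.

(iii) For the **Hellinger function**, $U$ is the open unit ball. By (4), if $D(c,\cdot)$ were constant on a proper segment, then the strictly concave function $\sqrt{1-\|y\|^2}$ would be affine there. Hence the method converges to a solution whenever each $C_i$ meets the open ball and $C$ meets the closed ball.

**Remark 5.3.** Two questions are left open: whether Theorem 4.3 holds without **A2**, and whether (i) implies (ii) in Theorem 5.1 outside the two classes treated there.
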